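# The Cost of a Restricted Range in Least-Squares Approximation

Claude

*Autonomous unpublished manuscript*

## 1. INTRODUCTION

This paper is about the size of the minimum in the problem

$$\underset{h\in H}{\text{minimize}}\ \int_A (f-h)^2\quad\text{subject to } v(t)\le h(t)\le u(t)\text{ for all } t \text{ in } A .$$

Levasseur and Lewis [10] characterized the solution by means of finitely many contact points and multipliers. Their results are qualitative. We determine how far they can be made quantitative: how close to the unconstrained least-squares error can the solution be guaranteed to come?

Let $e_p(f)$ be the $L_p$ distance from $f$ to the finite dimensional space $H$. For $\lambda\ge1$ take $v=f-\lambda e_\infty(f)$ and $u=f+\lambda e_\infty(f)$, and let $E_\lambda^2(f)$ be the resulting minimum. The worst relative cost of the restriction is

$$\Gamma(H,\lambda)=\sup_{f\in C(A)\setminus H}\frac{E_\lambda^2(f)-e_2^2(f)}{e_2^2(f)} .$$

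We will see that this is also the worst cost of the constant bounds $|h|\le\lambda-1$ when $|f|\le1$.

The competition between the two errors is familiar in filter design; see Adams and Sullivan [1]. The closest earlier theorem known to us is that of Kislyakov and Zlotnikov [9] on K-closedness of coinvariant subspaces of the shift; see also Moyart [11]. For the trigonometric polynomials $\mathcal T_n$ of degree at most $n$, it implies that $\sup_n\Gamma(\mathcal T_n,\lambda)$ is finite once $\lambda$ exceeds an unspecified constant. In uniform approximation, Després [3] and Kirby and Shapero [7, Theorem 2] showed that confining $h$ to the range of $f$ at most doubles the error, provided $H$ contains the constants.

We first show that, for every Chebyshev space of dimension at least two on an interval or the circle, $\Gamma(H,\lambda)$ is infinite exactly when $\lambda\le2$. Our main result gives lower bounds, and matching upper bounds, for $\mathcal T_n$ and for the algebraic polynomials $\mathcal P_n$ on $[-1,1]$. With Lebesgue measure and absolute constants, for all $\lambda>2$,

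$$\sup_n\Gamma(\mathcal T_n,\lambda)\asymp\Big(\frac{\lambda}{\lambda-2}\Big)^{1/2}e^{-\pi^2\lambda/4},\qquad \sup_n\Gamma(\mathcal P_n,\lambda)\asymp\frac1{\lambda(\lambda-2)} .$$

To our knowledge neither the threshold nor these orders were known. Among the corollaries is the fact that, in each case, a single function realizes the lower bounds for all $\lambda$. We finish with the sharp order near $\lambda=2$ for trigonometric approximation in $L_p$, $1<p<\infty$.

## 2. THE COST THEOREM

We begin by fixing the setting and locating the threshold. The following hypotheses will be used.

**H₁:** $A$ is a nondegenerate compact interval or the circle $\mathbb T=\mathbb R/2\pi\mathbb Z$, and $H$ is a Chebyshev subspace of real $C(A)$ of dimension at least two.

**H₂:** $A=\mathbb T$ and $H=\mathcal T_n$, with $n\ge1$.

**H₃:** $A=[-1,1]$ and $H=\mathcal P_n$, with $n\ge1$.

**H₄:** Either $w=1$ and $1<p<\infty$, or $w(t)=|\sin t|$ and $p=3$.

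Each of H₂ and H₃ implies H₁. We write $\|\cdot\|_{p,w}$ for the norm of $L_p(w\,dt)$ and omit $w$ when $w=1$. The measure of a set $Y$ is $|Y|$, and $S$ is the orthogonal projection of $L_2(A)$ onto $H$. For $P$ in $H$ and $s>0$ put

$$d_p(P,s)=\min\{\|P-h\|_p : h\in H,\ \|h\|_\infty\le s\}.$$

The letters $c$ and $C$ denote positive constants which depend at most on $p$.

The first lemma is the characterization of [10, Theorems 2 and 3], in the form we need for constant bounds.

**LEMMA 1.** *Assume H₁. Let $1<p<\infty$, and let $w$ be integrable and positive almost everywhere. Given $P$ in $H$ and $s>0$, let $Q$ minimize $\|P-h\|_{p,w}$ over all $h$ in $H$ with $\|h\|_\infty\le s$. Then there are $k\ge0$ distinct points $t_i$ and nonzero numbers $\sigma_i$ such that $Q(t_i)=s\operatorname{sgn}\sigma_i$ and*

$$\int_A w\,|P-Q|^{p-1}\operatorname{sgn}(P-Q)\,h=\sum_{i=1}^k\sigma_ih(t_i)\qquad\text{for all } h \text{ in } H.\tag{2.1}$$

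*Proof.* Call the left side $L(h)$. If $L=0$, take $k=0$. Otherwise, optimality gives $L(h)\le L(Q)$ whenever $\|h\|_\infty\le s$. Thus $L(Q)=s\|L\|$, where $H$ carries the uniform norm. The dual unit ball is the convex hull of the point evaluations and their negatives. Hence (2.1) holds with $\sum|\sigma_i|\le\|L\|$, and $L(Q)=s\|L\|$ forces $Q(t_i)=s\operatorname{sgn}\sigma_i$. ∎

**LEMMA 2.** (Reduction). *If H₁ holds and $\lambda>1$, then*

$$\Gamma(H,\lambda)=\sup\Big\{\frac{d_2^2(Sf,\lambda-1)}{e_2^2(f)} : \|f\|_\infty\le1,\ e_2(f)>0\Big\}.\tag{2.2}$$

*The supremum is the same over continuous $f$ and over measurable $f$.*

*Proof.* In the definition of $\Gamma$ we may subtract a best uniform approximation from $f$ and rescale, so that $\|f\|_\infty=e_\infty(f)=1$. Every $h$ with $\|h\|_\infty\le\lambda-1$ is then feasible, and $\|f-h\|_2^2=e_2^2(f)+\|Sf-h\|_2^2$. So $\Gamma$ is at most the supremum over continuous $f$.

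Conversely, let $f$ be measurable with $|f|\le1$ and $e_2(f)>0$. Apply Lemma 1 with $P=Sf$, $s=\lambda-1$, $p=2$ and $w=1$. Choose continuous $f_j\to f$ in $L_2$ with $|f_j|\le1$ and $f_j(t_i)=-\operatorname{sgn}\sigma_i$.

Since $e_\infty(f_j)\le1$, any $h$ feasible for $f_j$ satisfies $h(t_i)\operatorname{sgn}\sigma_i\le s$. By (2.1), $\int(P-Q)(h-Q)\le0$, and therefore $\|P-h\|_2\ge\|P-Q\|_2$. It follows that

$$\liminf_j E_\lambda^2(f_j)\ge e_2^2(f)+d_2^2(Sf,s).$$

As $e_2(f_j)\to e_2(f)$, the lemma is proved. ∎

Suppose $P$ is in $H$ and $\|P\|_\infty>1$, and let $f$ be the truncation of $P$ to $[-1,1]$. Both $e_2(f)$ and $\|Sf-P\|_2$ are at most $\|f-P\|_2$. So for $\lambda\ge2$, (2.2) gives

$$\Gamma(H,\lambda)^{1/2}\ge\frac{d_2(P,\lambda-1)}{\|(|P|-1)_+\|_2}-1.\tag{2.3}$$

**THEOREM 1.** (Threshold). *If H₁ holds, then $\Gamma(H,\lambda)=\infty$ for $1\le\lambda\le2$, and $\Gamma(H,\lambda)<\infty$ for $\lambda>2$.*

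*Proof.* A norm on a finite dimensional space is differentiable almost everywhere. Hence some $q$ in $H$ with $\|q\|_\infty=1$ has a unique norming functional. Evaluations at two distinct points are linearly independent on $H$, so $|q|=1$ at only one point.

For $P=(1+\varepsilon)q$ we therefore have $\|(|P|-1)_+\|_2=o(\varepsilon)$ as $\varepsilon\to0$. By equivalence of norms, $d_2(P,1)/\varepsilon$ stays bounded away from zero. Now (2.3) gives $\Gamma(H,2)=\infty$, and $\Gamma$ is nonincreasing in $\lambda$.

Let $\lambda>2$. There is a $\delta>0$ such that $|f|\le1$ and $e_2(f)<\delta$ imply $\|Sf\|_\infty\le\lambda-1$. Otherwise compactness would give an element of $H$, of uniform norm at least $\lambda-1>1$, which is an $L_2$ limit of functions bounded by $1$. Since $d_2(Sf,\lambda-1)\le\|f\|_2$, (2.2) gives $\Gamma(H,\lambda)\le|A|/\delta^2$. ∎

We turn to estimates independent of the degree. The plan is to show that the multipliers in (2.1) cannot cancel much. This bounds $d_p(P,s)$ by the peaks of $P$ above the level $s$, which can then be estimated separately.

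On $\mathbb T$, convolution is taken with respect to $dt/2\pi$, and $M$ is the Hardy–Littlewood maximal operator. We write

$$K_m(t)=\sum_{|j|\le m}\Big(1-\frac{|j|}{m+1}\Big)e^{ijt},\qquad g^\#(x)=\max_{|y-x|\le1/n}|g(y)| .$$

**LEMMA 3.** *Under H₄ the following operators have norm at most $C$ on $L_p(\mathbb T,w\,dt)$: the operator $M$, convolution with any $K_m$, and the projection onto any finite or infinite interval of frequencies.*

*Proof.* The weight satisfies Muckenhoupt's condition $A_p$, so $M$ and conjugation are bounded [12, 5]. We have $|K_m*g|\le CMg$, and the projections are obtained from the Riesz projection by modulation and subtraction. ∎

**LEMMA 4.** (Multipliers). *Assume H₂ and H₄. Let $Q$ be in $\mathcal T_n$ with $\|Q\|_\infty=1$, and let $Q(t_i)=\operatorname{sgn}\sigma_i\ne0$ for $i=1,\dots,k$. Suppose that $|\sum\sigma_ih(t_i)|\le\Lambda\|h\|_{p,w}$ for all $h$ in $\mathcal T_n$. Then every continuous $a\ge0$ satisfies*

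$$\sum|\sigma_i|\,a(t_i)\le C\Lambda\|a^\#\|_{p,w}.$$

*Proof.* Write $\|\cdot\|$ for $\|\cdot\|_{p,w}$. Let $m=\lfloor\varepsilon n\rfloor$, where $0<\varepsilon<1/2$ will be chosen later, and put

$$B=\sup\Big\{\sum|\sigma_i|(K_m*\varphi)(t_i) : \varphi\ge0,\ \|\varphi\|\le1\Big\}.$$

This is finite because $L_p(w\,dt)$ embeds in $L_1$. Given such a $\varphi$, write $K_m*\varphi=2\operatorname{Re}W$, where $W$ has frequencies in $[0,m]$ and real mean. By Lemma 3, $\|W\|\le C$. Set

$$U=Q+\frac in\,Q'=\sum_{|j|\le n}\Big(1-\frac jn\Big)\hat Q(j)e^{ijt}.$$

Bernstein's inequality gives $|U|\le2$. Also $Q'(t_i)=0$, so $U(t_i)=\operatorname{sgn}\sigma_i$ and

$$\sum|\sigma_i|(K_m*\varphi)(t_i)=2\operatorname{Re}\sum\sigma_i\,(UW)(t_i).\tag{2.4}$$

Split $UW=G_0+G_1$, where $G_0$ has frequencies in $[-n,n]$ and $G_1$ has frequencies in $(n,n+m]$. Since $\|G_0\|\le C$ and $\operatorname{Re}G_0$ is in $\mathcal T_n$, the contribution of $G_0$ to (2.4) is at most $C\Lambda$.

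If $m=0$, then $G_1=0$. If $m\ge1$, only the frequencies $j>n-m$ of $U$ affect $G_1$. At these frequencies $U$ has the same coefficients as

$$U_1=\frac mn\;Q*\big(e^{i(n-m)t}K_{m-1}\big),$$

and $|U_1|\le\varepsilon$. Thus $G_1$ is the projection of $U_1W$ onto the frequencies above $n$, whence $\|G_1\|\le C\varepsilon$.

The kernel $e^{int}(1+e^{i(m+1)t})K_m(t)$ has all its coefficients on $[n,n+m]$ equal to $1$. Hence $|G_1|\le2K_m*|G_1|$, and

$$\sum|\sigma_i|\,|G_1(t_i)|\le2B\|G_1\|\le C\varepsilon B.$$

We have shown that $B\le C\Lambda+C\varepsilon B$, with $C$ independent of $\varepsilon$. Fixing $\varepsilon$ small enough gives $B\le C\Lambda$.

Finally, $K_m(t)\ge(m+1)/2\ge\varepsilon n/2$ for $|t|\le1/n$. So $(K_m*a^\#)(t_i)\ge\varepsilon a(t_i)/2\pi$, and the lemma follows from the definition of $B$. ∎

We obtain an error bound of Hoffman's type [4] with a constant independent of $n$.

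**LEMMA 5.** *Assume H₂ and H₄. For $P$ in $\mathcal T_n$ and $s>0$ there is a $Q$ in $\mathcal T_n$ with $\|Q\|_\infty\le s$ and*

$$\|P-Q\|_{p,w}\le C\|(P^\#-s)_+\|_{p,w}.$$

*If $P$ is even, $Q$ may be taken even.*

*Proof.* Take $Q$ as in Lemma 1. We may assume that $D=\|P-Q\|_{p,w}>0$. By (2.1) and Hölder's inequality, Lemma 4 applies to $Q/s$ with $\Lambda=D^{p-1}$. Hence

$$D^p=\sum\sigma_i(P-Q)(t_i)\le\sum|\sigma_i|\,(|P(t_i)|-s)_+\le CD^{p-1}\|(P^\#-s)_+\|_{p,w}.$$

If $P$ is even, replace $Q$ by its even part. ∎

**LEMMA 6.** *Assume H₂ and H₄. Let $P$ be in $\mathcal T_n$, and put $\rho=(|P|-1)_+$. There is an absolute constant $C_0\ge1$ such that*

(a) $\|(P^\#-C_0s)_+\|_{p,w}\le C\|(|P|-s)_+\|_{p,w}$ *for all $s>0$,*

(b) $\|(P^\#-1-\eta)_+\|_p^p\le C\eta^{-1/2}\|\rho\|_p^p$ *if $w=1$ and $0<\eta\le1$,*

(c) $\|(P^\#-1)_+\|_{3,w}^3\le C\big(\|\rho\|_{2,w}^2+\|\rho\|_{3,w}^3\big)$ *if $w(t)=|\sin t|$.*

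*Proof.* Fix a smooth, even, compactly supported $\psi$ which equals $1$ on $[-1,1]$. Then $P=P*V$, where $V(t)=\sum\psi(j/n)e^{ijt}$. Poisson summation gives $|V(t)|+n^{-2}|V''(t)|\le Cn(1+n|t|)^{-2}$ for $|t|\le\pi$. Consequently

$$|P(y)|+n^{-2}|P''(y)|\le C_0\,MP(x)\qquad\text{for } y \text{ in } J_x=[x-2/n,\,x+2/n].\tag{2.5}$$

Since $MP\le s+M((|P|-s)_+)$, part (a) follows from Lemma 3.

Put $b=(P^\#-1)_+$. On the set where $M\rho>1$, (2.5) gives $b\le2C_0M\rho$. By Lemma 3, this set contributes at most $C\|\rho\|_{p,w}^p$ to the left side of (b) or (c).

Now suppose that $M\rho(x)\le1$ and $b=b(x)>0$. Then $b\le2C_0$, and $|P''|\le2C_0n^2$ on $J_x$. After a change of sign, $P(y)=1+b$ for some $y$ with $|y-x|\le1/n$. Put $\tau_0=n^{-1}(b/2C_0)^{1/2}$. For $0\le\tau\le\tau_0$,

$$P(y+\tau)+P(y-\tau)\ge2+2b-2C_0n^2\tau^2\ge2+b .$$

So $\rho\ge b/2$ on a set $Y\subseteq J_x$ with $|Y|\ge\tau_0$. This gives

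$$(b(x)-\eta)_+^p\le\eta^{-1/2}b(x)^{p+1/2}\le C\eta^{-1/2}\,n\int_{J_x}\rho^p,$$

and integration in $x$ proves (b).

For $w=|\sin t|$ we have $\int_Yw\ge cn|Y|^2w(x)$. Indeed, if $w(x)\ge4/n$, then $w\ge w(x)/2$ on $J_x$, while $n|Y|\le4$. If $w(x)<4/n$, use the inequality $\int_Yw\ge c|Y|^2$, which holds for every measurable $Y$. Therefore $b(x)^3w(x)\le Cn\int_{J_x}\rho^2w$, and integration proves (c). ∎

The next proof adapts two classical devices for conjugate functions: the cosine used for exponential integrability [14, Chapter VII], and the harmonic majorant used for Kolmogorov's inequality [6, Chapter III]. We need both the exact exponent and the factor $e_2^2(f)$. From now on $\kappa=\pi^2/4$.

**LEMMA 7.** *Assume H₂. Let $f$ be continuous with $|f|\le1$, and let $P=Sf$. There is an absolute constant $C_1$ such that*

$$|\{P^\#>s\}|\le Ce^{-\kappa s}\,e_2^2(f)\qquad\text{for } s\ge C_1 .$$

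*Proof.* Put $N=n+1$, $\delta=\pi/2N$ and $g_0(t)=f(t)e^{-iNt}$. Let $g=g_0*\chi$, where $\chi$ equals $\pi/\delta$ on $[-\delta,\delta]$ and zero elsewhere. For every $\alpha$, the mean of $|\cos(Nt-\alpha)|$ over an interval of length $2\delta$ is $2/\pi$. Hence $|g|\le2/\pi$.

As $g$ is continuously differentiable, we can write $g=F+\overline G$, where $F(z)=\sum_{j\ge0}\hat g(j)z^j$ and $G$ are analytic in the unit disk and continuous on its closure. Then $|F+\overline G|\le2/\pi$ on the closed disk, and $|F(0)|<1$. Since $|\hat g(j)|\le|\hat f(j+N)|$, we also have $\|F\|_2\le e_2(f)$.

We first show that

$$P^\#(x)\le2|F(e^{ix})|+C.\tag{2.6}$$

Let $\ell(t)=\cot(t/2)$ for $2\delta\le|t|\le\pi$, and $\ell(t)=0$ for $|t|<2\delta$. The Dirichlet kernel $D_n(t)=\sin Nt\,\cot(t/2)-\cos Nt$ differs from $\ell(t)\sin Nt$ by $O(1)$ in $L_1$. Thus

$$P(y)=\operatorname{Im}\big(e^{iNy}(g_0*\ell)(y)\big)+O(1).$$

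The variation of $\ell$ is $O(N)$, so $(g_0*\ell)(y)=(g_0*\ell)(x)+O(1)$ when $|y-x|\le1/n$.

The conjugate function $\tilde\chi$ satisfies $|\tilde\chi(t)-\ell(t)|\le C\delta/t^2$ for $2\delta\le|t|\le\pi$. Also $\int_{|t|<2\delta}|\tilde\chi|\le(4\delta)^{1/2}\|\chi\|_2\le C$. Hence $g_0*\ell=\tilde g+O(1)$. Since $2F=g+i\tilde g+\hat g(0)$ on the circle, (2.6) follows.

At each point of the closed disk let $\zeta$ be either square root of $4FG$. Then

$$(\operatorname{Re}\zeta)^2=2|FG|+2\operatorname{Re}FG\le|F+\overline G|^2\le(2/\pi)^2 .$$

Moreover $|\zeta|$ lies between $2|F|$ and $2|G|$, which differ by at most $4/\pi$. Therefore

$$\big|\,|\operatorname{Im}\zeta|-2|F|\,\big|\le2.\tag{2.7}$$

The function $\Psi=\cos\kappa\zeta$ is an entire function of $FG$, so it is analytic in the disk and continuous on its closure. Since $\kappa|\operatorname{Re}\zeta|\le\pi/2$, we have $\operatorname{Re}\Psi\ge0$. Also

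$$\sinh(\kappa|\operatorname{Im}\zeta|)\le|\Psi|\le\cosh(\kappa|\operatorname{Im}\zeta|).$$

Let $\Omega$ be the part of the open disk where $|F|<1$. It contains $0$, and by (2.7), $|\Psi|\le C_2=\cosh4\kappa$ on $\overline\Omega$. For $T>C_2$, let $Z$ be the closed subset of the circle where $|\Psi|\ge T$. Let $\omega$ be the Poisson integral of the indicator of $Z$.

The harmonic function $2\operatorname{Re}\big(\Psi/(\Psi+T)\big)$ is nonnegative, is at least $1$ on $Z$, and is at most $2|\Psi|/T$. Hence $\omega\le2|\Psi|/T$ in the disk.

Let $\omega_1$ be the Poisson integral of $|F|^2$, so that $\omega_1\ge|F|^2$. At boundary points of $\Omega$ inside the disk we have $|F|=1$, and so $\omega\le(2C_2/T)\,\omega_1$ there. At boundary points of $\Omega$ on the circle $\omega$ tends to zero, because $Z$ does not meet $\overline\Omega$. The maximum principle gives $\omega(0)\le(2C_2/T)\,\omega_1(0)$, that is,

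$$|Z|\le\frac{2C_2}T\|F\|_2^2\le\frac{2C_2}T\,e_2^2(f).$$

By (2.6) and (2.7), for large $s$ the set $\{P^\#>s\}$ lies in $Z$ with $T=\sinh(\kappa(s-C))$. This proves the lemma. ∎

For algebraic polynomials, the substitution $x=\cos t$ identifies $\mathcal P_n$ with the even part of $\mathcal T_n$ and introduces the weight $|\sin t|$. This weight fails Muckenhoupt's condition for $p=2$, which is why we pass through $L_3$. Under H₃, Lemmas 5 and 6 give, for $P$ in $\mathcal P_n$ and $s>0$,

$$d_3(P,C_0s)\le C\|(|P|-s)_+\|_3,\tag{2.8}$$

$$d_3^3(P,1)\le C\|(|P|-1)_+\|_2^2+C\|(|P|-1)_+\|_3^3.\tag{2.9}$$

**LEMMA 8.** *If H₃ holds, $\varphi$ is bounded and measurable, and $s>0$, then*

$$\|(|S\varphi|-s)_+\|_3^3\le Cs^{-1}\|\varphi\|_\infty\|\varphi\|_3^3 .$$

*Proof.* Chanillo [2] proved that the Legendre partial sums are uniformly of restricted weak type $(4,4)$. That is, $|\{|S1_Y|>s\}|\le C|Y|s^{-4}$ for all $n$, all $s>0$ and all measurable $Y\subseteq[-1,1]$.

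By homogeneity we may assume $\|\varphi\|_\infty=1$. Write $\varphi=\int_0^1(1_{\{\varphi>\tau\}}-1_{\{\varphi<-\tau\}})\,d\tau$. The weak $L_4$ quasinorm is equivalent to a norm, so that of $S\varphi$ is at most

$$C\int_0^1\big(\tau^{-3}\|\varphi\|_3^3\big)^{1/4}d\tau\le C\|\varphi\|_3^{3/4}.$$

Thus $|\{|S\varphi|>y\}|\le Cy^{-4}\|\varphi\|_3^3$. Multiply by $3(y-s)^2$ and integrate over $y>s$. ∎

We return from $L_3$ to $L_2$ by an absorption argument, in the spirit of the Wolff-type theorem of Kislyakov and Xu [8].

**LEMMA 9.** *If H₃ holds, then $d_2^2(P,s)\le Cs^{-1}\|P\|_3^3$ for all $P$ in $\mathcal P_n$ and $s>0$.*

*Proof.* Fix $\tau>0$ and define a norm on $\mathcal P_n$ by

$$[P]=\min_{h\in\mathcal P_n}\big(\tau^{-1}\|h\|_\infty+\tau^{1/2}\|P-h\|_2\big).$$

Let $B$ be the maximum of $[P]$ over $\|P\|_3\le1$. For such a $P$ put $\varphi=P\,1_{\{|P|\le\tau\}}$. Then $\|P-S\varphi\|_2\le\|P-\varphi\|_2\le\tau^{-1/2}$, so $[P-S\varphi]\le1$.

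Apply (2.8) and Lemma 8 at the level $\beta\tau$, where $\beta$ is a large absolute constant. They give a $Q$ in $\mathcal P_n$ with $\|Q\|_\infty\le C_0\beta\tau$ and $\|S\varphi-Q\|_3\le1/2$. Hence $[P]\le1+C_0\beta+B/2$, and so $B\le B_0=2+2C_0\beta$.

Taking $\tau=s/B_0$, we get $d_2^2(P,s)\le B_0^3/s$ when $\|P\|_3=1$. The general case follows by homogeneity. ∎

We are ready for the main result.

**THEOREM 2.** (Cost). *Assume H₂ or H₃, let $\lambda>2$, and put*

$$\gamma(\lambda)=\Big(\frac\lambda{\lambda-2}\Big)^{1/2}e^{-\pi^2\lambda/4},\qquad \nu(\lambda)=e^{\pi^2\lambda/4}\qquad\text{under H}_2,$$

$$\gamma(\lambda)=\frac1{\lambda(\lambda-2)},\qquad \nu(\lambda)=\lambda^2\qquad\text{under H}_3 .$$

*There are absolute constants $c,C>0$ such that*

(a) $\Gamma(H,\lambda)\ge c\,\gamma(\lambda)$ *for every $n\ge C\nu(\lambda)$,*

(b) $\Gamma(H,\lambda)\le C\,\gamma(\lambda)$ *for every $n\ge1$.*

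*Proof.* Write $\lambda=2+\eta$. For (a) we give two examples in each case. The first proves the bound when $\eta$ is below a small absolute constant. The second gives $\Gamma\ge c/\nu(\lambda)$, which covers the remaining $\lambda$.

For (b), let $f$ be continuous with $|f|\le1$, and put $P=Sf$ and $r=f-P$. Note that $(|P|-1)_+\le|r|$. By Lemma 2 it suffices to show that

$$d_2^2(P,\lambda-1)\le C\gamma(\lambda)\|r\|_2^2.\tag{2.10}$$

*Case 1. Trigonometric polynomials.*

(a) Let $\eta\le1$ and $P_\eta=(1+2\eta)\cos nt$. The function $(|P_\eta|-1)_+$ is at most $2\eta$, and it vanishes off a set of measure $O(\eta^{1/2})$. For $h$ in $\mathcal T_n$, the coefficient of $\cos nt$ is

$$\frac1{2n}\sum_{j=0}^{2n-1}(-1)^jh(j\pi/n).\tag{2.11}$$

Hence $d_2(P_\eta,1+\eta)\ge\sqrt\pi\,\eta$, and (2.3) gives $\Gamma^{1/2}\ge c\eta^{-1/4}-1$.

Next let $1\le R\le n$. Put $f=\operatorname{sgn}D_n$ on $[-R/n,R/n]$ and $f=0$ elsewhere. The usual calculation of the Lebesgue constants gives

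$$Sf(0)=\frac1\pi\int_0^{R/n}|D_n|=\frac4{\pi^2}\log R+O(1).$$

Take $R=Ce^{\kappa\lambda}$, with $C$ so large that $Sf(0)\ge\lambda$. Every $h$ in $\mathcal T_n$ satisfies $\|h\|_2^2\ge2\pi h(0)^2/(2n+1)$. Therefore $d_2^2(Sf,\lambda-1)\ge2\pi/(2n+1)$. Since $e_2^2(f)\le2R/n$, Lemma 2 gives $\Gamma\ge1/R$.

(b) If $\lambda\le C_1+1$, then (2.10) follows from Lemmas 5 and 6(b), with $\min(1,\eta)$ in place of $\eta$. If $\lambda>C_1+1$, Lemmas 5 and 7 give

$$d_2^2(P,\lambda-1)\le C\int_0^\infty\tau\,|\{P^\#>\lambda-1+\tau\}|\,d\tau\le Ce^{-\kappa\lambda}\|r\|_2^2 .$$

*Case 2. Algebraic polynomials.*

(a) Expansion in Legendre polynomials shows that

$$\|h\|_2^2\ge\frac{2h(1)^2}{(n+1)^2}\qquad\text{for } h \text{ in } \mathcal P_n.\tag{2.12}$$

Define $q$ in $\mathcal P_n$ by $q(\cos t)=K_n(t)/(n+1)$, so that $0\le q\le1=q(1)$. The Fourier expansion of $K_n$ gives $1-q(\cos t)\ge cn^2t^2$ for $0\le t\le\pi/n$. Its closed form gives $q(\cos t)\le1/2$ for $\pi/n\le t\le\pi$.

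For $\eta<1/2$ the polynomial $P_\eta=(1+2\eta)q$ therefore exceeds $1$ only where $1-x\le C\eta/n^2$. Thus $\|(|P_\eta|-1)_+\|_2\le C\eta^{3/2}/n$. By (2.12), $d_2(P_\eta,1+\eta)\ge c\eta/n$. Now (2.3) gives $\Gamma^{1/2}\ge c\eta^{-1/2}-1$.

For the second example, $Sf(1)=\int_{-1}^1fL_n$, where $L_n=\tfrac12(n+1)P_n^{(1,0)}$ is a multiple of a Jacobi polynomial [13, (4.5.3)]. By [13, Theorem 8.21.13], uniformly for $1/n\le t\le1$,

$$P_n^{(1,0)}(\cos t)=\frac{\cos\big((n+1)t-3\pi/4\big)+O\big(1/(nt)\big)}{(\pi n)^{1/2}\,\sin^{3/2}(t/2)\,\cos^{1/2}(t/2)} .$$

Let $1\le R\le n$. Put $f=\operatorname{sgn}L_n$ on $[\cos(R/n),1]$ and $f=0$ elsewhere. Then

$$Sf(1)=\int_0^{R/n}|L_n(\cos t)|\sin t\,dt\ge c\sqrt R-C .$$

Take $R=C\lambda^2$, with $C$ so large that $Sf(1)\ge2\lambda$. By (2.12), $d_2^2(Sf,\lambda-1)\ge2\lambda^2/(n+1)^2$. Since $e_2^2(f)\le R^2/(2n^2)$, Lemma 2 gives $\Gamma\ge\lambda^2/R^2=c\lambda^{-2}$.

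(b) By (2.8) with $s=1$, there is a $Q_1$ in $\mathcal P_n$ with $\|Q_1\|_\infty\le C_0$ and $\|P-Q_1\|_3\le C\|r\|_3$. Put $\varphi=f-Q_1$. Then $\|\varphi\|_\infty\le1+C_0$, $\|\varphi\|_3\le C\|r\|_3$ and $S\varphi=P-Q_1$.

Both $|P|$ and $|r|$ are at most $|S\varphi|+1+C_0$. So Lemma 8, applied at the level $s/2$, gives

$$\|(|P|-s)_+\|_3^3+\|(|r|-s)_+\|_3^3\le Cs^{-1}\|r\|_3^3\qquad\text{for } s\ge s_1=2+2C_0.\tag{2.13}$$

Integrate the inequality $|r|^3\le2sr^2+8(|r|-s)_+^3$, with $s$ a large absolute constant. By (2.13) the last term can be absorbed on the left, and we get $\|r\|_3^3\le C\|r\|_2^2$. It follows that

$$d_3^3(P,s)\le Cs^{-1}\|r\|_2^2\qquad\text{for all } s\ge1 .$$

For $s\ge C_0s_1$ this comes from (2.8) and (2.13), and for smaller $s$ it comes from (2.9).

Choose $Q$ in $\mathcal P_n$ with $\|Q\|_\infty\le\lambda/2$ and $\|P-Q\|_3^3\le C\lambda^{-1}\|r\|_2^2$. By Lemma 9,

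$$d_2^2(P,\lambda-1)\le d_2^2\Big(P-Q,\ \frac\lambda2-1\Big)\le\frac{C\|r\|_2^2}{\lambda(\lambda-2)} .$$

This is (2.10), and Theorem 2 is proved. ∎

The restriction on $n$ in (a) has the right order. By Lemma 2, $\Gamma(H,\lambda)=0$ when $\lambda-1$ is at least the norm of $S$ on $C(A)$. That norm is $(4/\pi^2)\log n+O(1)$ under H₂ and $O(\sqrt n)$ under H₃. So $\Gamma(H,\lambda)=0$ for $n\le c\,\nu(\lambda)$.

No analog of (b) holds uniformly over Chebyshev spaces, even in dimension two. On $[0,1]$ let $H$ be spanned by $1$ and $h_2(t)=t+4\lambda t^m$, and let $f(t)=t$. Then $e_2(f)\to0$ as $m\to\infty$. But $|a+bh_2|\le\lambda-1$ forces $|b|\le1/2$, and this keeps $\|f-a-bh_2\|_2$ away from zero. By Lemma 2, $\Gamma(H,\lambda)\to\infty$.

Three consequences follow. The first restates the theorems for constant bounds.

**COROLLARY 1.** *Assume H₂ or H₃, and let $\eta>0$. Let $f$ be continuous with $|f|\le1$, and let $h^*$ be its least-squares approximation subject to $|h|\le1+\eta$. Then*

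$$\|f-h^*\|_2^2\le\big(1+C\gamma(2+\eta)\big)\,e_2^2(f).$$

*For $n\ge C\nu(2+\eta)$ this is best possible apart from the value of $C$. When $\eta=0$, the ratio $\|f-h^*\|_2/e_2(f)$ is unbounded for each $n\ge1$.*

*Proof.* Combine Lemma 2 with Theorems 1 and 2. ∎

Thus the factor $2$ of [3, 7] has no least-squares counterpart. In the next corollary, $1/\varepsilon$ takes the place that the degree has in the Lebesgue constants.

**COROLLARY 2.** *For $0<\varepsilon\le1$, let $\lambda(\varepsilon)$ be the infimum of the numbers $\lambda$ with the following property: for every $n\ge1$ and every continuous $f$, some polynomial $h$ of degree at most $n$ satisfies*

$$\|f-h\|_2\le(1+\varepsilon)\,e_2(f)\qquad\text{and}\qquad\|f-h\|_\infty\le\lambda\,e_\infty(f).$$

*Then $\lambda(\varepsilon)=(4/\pi^2)\log(1/\varepsilon)+O(1)$ for trigonometric polynomials, and $\lambda(\varepsilon)\asymp\varepsilon^{-1/2}$ for algebraic polynomials on $[-1,1]$.*

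*Proof.* The property says that $\Gamma(H,\lambda)\le2\varepsilon+\varepsilon^2$ for all $n$. Apply Theorems 1 and 2. ∎

**COROLLARY 3.** *In each of the settings H₂ and H₃, let $\Gamma_n(f,\lambda)=E_\lambda^2(f)/e_2^2(f)-1$, computed in degree $n$. Every $f$ in a residual subset of $C(A)$ satisfies*

$$\limsup_{n\to\infty}\Gamma_n(f,\lambda)\ge c\,\gamma(\lambda)\ \text{ for all }\lambda>2,\qquad\limsup_{n\to\infty}\Gamma_n(f,2)=\infty .$$

*Proof.* If $f_j\to f$ uniformly, the corresponding solutions are bounded, and their limit points are feasible for $f$. So $\Gamma_n(\cdot,\lambda)$ is lower semicontinuous on $C(A)\setminus H$. It is unchanged when $f$ is replaced by $h+\delta f$, with $h$ in $H$ and $\delta>0$.

Fix $m$ and a rational $\lambda>2$, and take $c$ smaller than the constant in Theorem 2(a). Consider the set of $f$ for which $\Gamma_n(f,\lambda)$ is defined and exceeds $c\gamma(\lambda)$ for some $n\ge m$. This set is open. It is dense by Theorem 2(a), the invariance just noted, and the Weierstrass theorem. Intersect these sets over $m$ and $\lambda$. The assertions for irrational $\lambda$ and for $\lambda=2$ follow because $\Gamma_n(f,\lambda)$ is nonincreasing in $\lambda$. ∎

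The characterization in [10] also covers $L_p$ approximation for even $p$. For trigonometric polynomials our argument gives the cost near the threshold for all $1<p<\infty$.

**THEOREM 3.** (Cost in $L_p$). *Assume H₂, and let $1<p<\infty$ and $2<\lambda\le3$. Then, with constants depending only on $p$,*

$$\sup_{f\in C(\mathbb T)\setminus\mathcal T_n}\frac{\min\{\|f-h\|_p : h\in\mathcal T_n,\ \|f-h\|_\infty\le\lambda e_\infty(f)\}}{e_p(f)}\asymp(\lambda-2)^{-1/(2p)} .$$

*Proof.* Put $\eta=\lambda-2$. For the upper bound, normalize so that $\|f\|_\infty=e_\infty(f)=1$, and let $P$ be the best $L_p$ approximation to $f$. Lemmas 5 and 6(b) give a $Q$ with $\|Q\|_\infty\le1+\eta$ and $\|P-Q\|_p\le C\eta^{-1/(2p)}e_p(f)$. This $Q$ is feasible.

For the lower bound, truncate $P_\eta=(1+2\eta)\cos nt$ to $[-1,1]$. By changing the truncation on a sufficiently small set, we obtain a continuous $f$ outside $\mathcal T_n$ with

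$$|f|\le1,\qquad f(j\pi/n)=(-1)^{j+1}\ \text{ for all } j,\qquad\|f-P_\eta\|_p\le C\eta^{1+1/(2p)} .$$

Every feasible $h$ satisfies $(-1)^jh(j\pi/n)\le1+\eta$. By (2.11), $\|P_\eta-h\|_p\ge c\eta$. The quotient is therefore at least $c\eta^{-1/(2p)}-1$. Since it is also at least $1$, the lower bound follows. ∎
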